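\documentclass{article}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\N}{\mathbb N}
\newcommand{\Z}{\mathbb Z}
\newcommand{\Q}{\mathbb Q}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\E}{\mathbb E}
\newcommand{\cH}{\mathcal H}
\newcommand{\cA}{\mathcal A}
\newcommand{\cK}{\mathcal K}
\newcommand{\cN}{\mathcal N}
\newcommand{\T}{\mathsf T}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\cone}{cone}

\title{Rational Natural Gradients in Exponential Families\\ with Unconstrained Parameters\\
\small{a classification for count, continuous and mixed features}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Dual stochastic natural gradient descent (DSNGD) trains a multinomial logistic regression model without inverting a Fisher matrix. It can do so because, for a categorical feature, the natural gradient is a rational function of the expectation parameters. We ask which feature models with infinitely many outcomes share this property.

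We consider exponential families of any dimension whose natural parameter ranges over the whole space. The features are either integer valued, or consist of non-negative counts together with non-lattice real measurements. This covers every bounded statistic. We prove that such a family has a rational natural gradient if and only if it is an affine image of a \emph{cascade}: a sequence of binomial and Poisson draws, with sizes and exposures affine in the earlier draws, followed by one Gaussian draw with covariance affine in the counts. No bound on the degree and no form of the base measure are assumed. In particular, the Gaussian is the only such family with a density, and a bounded statistic qualifies only if it takes finitely many values.

For a cascade, a DSNGD iteration costs time linear in the size of the model, plus two solves per class with the Gaussian covariance. Under a second moment condition and the usual assumptions on the minimizer, the dual sequence and the learning rate, it converges almost surely.
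\end{abstract}

\section{Introduction}

Natural gradient descent \cite{amari} multiplies the gradient by the inverse Fisher matrix. The resulting direction does not depend on the parametrization, but it usually requires the solution of a linear system at every step.

S\'anchez-L\'opez and Cerquides \cite{dsngd} removed this cost for multinomial logistic regression (MLR). They regard MLR as the conditional part of a joint exponential family, and they evaluate the natural gradient in the expectation parameters of that family, which can be estimated by averaging. For one categorical feature the formula uses only the four arithmetic operations, and their algorithm, DSNGD, is as cheap per iteration as stochastic gradient descent. They name Poisson, normal and mixed features as the next cases to treat.

This raises two questions.
\begin{enumerate}
\item[i)] Which feature models have a natural gradient that is a rational function of the expectation parameters?
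\item[ii)] For those models, is DSNGD still cheap and convergent?
\end{enumerate}

Question i) is the hard one. It asks for the exponential families with a rational variance function. Without further conditions this class is very large even on the line, where every polynomial with non-negative coefficients that vanishes at zero occurs \cite{letacmora}. However, DSNGD moves its natural parameter freely in a vector space, so the setting of \cite{dsngd} carries a second requirement: the partition function is finite everywhere. We show that the two requirements together are rigid. Under a mild assumption on the type of the features, the families that meet both are built from binomial, Poisson and Gaussian draws in one explicit way (Theorem~\ref{thm:main}).

The difficulty is that the base measure is unknown, so the partition function is an arbitrary entire function. It really can be far from algebraic: nested Poisson draws produce towers of exponentials of any height. We use value distribution theory to find a transcendental change of coordinates that makes the likelihood equations algebraic. Positivity of the base measure then forces the continuous coordinates to be conditionally Gaussian. Finally we remove the discrete coordinates one at a time.

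Question ii) has a short positive answer once the classification is known.

Section~\ref{sec:related} reviews earlier work and states the results that we quote. Section~\ref{sec:main} presents the classification and the propositions that give it. Sections~\ref{sec:complexity} and~\ref{sec:convergence} deal with complexity and convergence. The longer proofs are in the appendices.

\section{Related work}\label{sec:related}

\subsection{Dual stochastic natural gradient descent}

We identify the features with their sufficient statistic $X\in\R^n$. We always assume that $X$ is \emph{minimal}, that is, not confined to an affine hyperplane. Fix a reference law for $X$ and put $L(\theta)=\E\, e^{\theta\cdot X}$. The exponential family consists of the laws with density $e^{\theta\cdot x}/L(\theta)$ with respect to the reference law. The expectation parameter is $\mu=\nabla\log L(\theta)$. The \emph{variance function} $V(\mu)$ is the covariance of the member with mean $\mu$.

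The joint model of \cite{dsngd} has $s$ classes and natural parameter $\eta=(\alpha,\beta_1,\dots,\beta_s)$, with $P_\eta(i\mid x)\propto\exp(\alpha_i+\beta_i\cdot x)$ and $\alpha_s=0$. An expectation parameter $\zeta^*$ of the joint model encodes, rationally in both directions, class probabilities $P_{\zeta^*}(i)$ and class means $\mu^{(i)}$. Given an observation $(x,y)$, put
\begin{equation}\label{eq:score}
\sigma_i=V(\mu^{(i)})^{-1}(x-\mu^{(i)}),\qquad
\rho_i=\frac{P_\eta(i\mid x)-\mathbf 1_{i=y}}{P_{\zeta^*}(i)} .
\end{equation}
By Propositions 2 and 3 of \cite{dsngd}, the DSNGD update is $\eta\leftarrow\eta-\gamma d$, where
\begin{equation}\label{eq:update}
d_{\beta_i}=\rho_i\sigma_i,\qquad
d_{\alpha_i}=\rho_i(1-\mu^{(i)}\cdot\sigma_i)-\rho_s(1-\mu^{(s)}\cdot\sigma_s).
\end{equation}
Differences of values of $X$ span $\R^n$. So $d$ is rational in $\zeta^*$ for all observations exactly when $V$ is rational. In that case we say that the family has a \emph{rational natural gradient}.

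\subsection{Variance functions}

Classifications of variance functions usually fix the degree. Morris \cite{morris} treated degree two on the line, and Letac and Mora \cite{letacmora} degree three. In several dimensions, Casalis \cite{casalis} classified the simple quadratic families, and Hassairi and Letac \cite{hassairi} study the simple cubic ones. Bar-Lev and Bshouty \cite{barlev} studied rational variance functions on the line. For $n=1$ our theorem reduces to a classical fact: the equation $\mu'=V(\mu)$ has a non-constant meromorphic solution only if $V$ is a polynomial of degree at most two. For $n>1$ the variance functions in our list can have poles, and their degree grows with $n$.

Stacking families by means of affine convolution exponents is a known construction. It appears in the theory of cuts \cite{cuts} and of conditionally reducible families \cite{consonni}. Our contribution is the converse.

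\subsection{Rational maximum likelihood estimators}

On a finite sample space, question i) leads to log-linear models with a rational maximum likelihood estimator. These were classified in dimension two in \cite{brs}. Constructions in higher dimension appear in \cite{clarkecox,davies,dhw,duarte3d}, and the multinomial staged trees of \cite{davies} are close relatives of our binomial layers. We need a statement about this finite situation as one ingredient, Proposition~\ref{prop:laurent}, and we prove it in full.

Several ideas in that proof come from elsewhere. The product formula of Lemma~\ref{lem:horn} is the Horn uniformization of Kapranov \cite{kapranov} and Huh \cite{huh}, with an exponential term added. The constant sign of its factors was observed in \cite{dms}. Splitting the factors into groups with zero sum is borrowed from the theory of dual defects \cite{curran,furukawa}. The divisibility in Lemma~\ref{lem:face} is the one that defines mutations of Laurent polynomials \cite{mutations}. Our degenerations are in the style of polyhedral homotopies \cite{huber}.

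\subsection{Results from analysis}

\begin{theorem}[Marcinkiewicz \cite{marcinkiewicz}]\label{thm:marc}
Let $P$ and $Q$ be polynomials in one variable. If $Pe^{Q}$ is the Laplace transform of a non-zero positive measure, then $\deg Q\le2$.
\end{theorem}

Write $\T(R,\varphi)$ for the Nevanlinna characteristic of a meromorphic function $\varphi$ on $\C^n$.

\begin{theorem}[see \cite{noguchi,vitter}]\label{thm:nev}
\begin{enumerate}
\item[(i)] If $\varphi$ is algebraic over $\C(\varphi_1,\dots,\varphi_k)$, then $\T(R,\varphi)=O(1+\sum_i\T(R,\varphi_i))$.
\item[(ii)] If $g$ is entire and $\varphi$ is a partial derivative of $g$ of positive order, then $\T(R,\varphi)=O(\log^+\T(R,e^g)+\log R)$ for $R$ outside a set of finite measure.
\item[(iii)] If $\T(R,\varphi)=O(\log R)$ along a sequence $R\to\infty$, then $\varphi$ is rational.
\end{enumerate}
\end{theorem}

Part (ii) is the lemma on the logarithmic derivative, applied first to $e^g$ and then to the derivatives of $g$.

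\begin{theorem}[Robbins--Siegmund \cite{rs}]\label{thm:rs}
Let $U_t,a_t,b_t$ be non-negative and adapted, with $\E_tU_{t+1}\le U_t+a_t-b_t$. Almost surely on the event $\sum a_t<\infty$, the sequence $U_t$ converges and $\sum b_t<\infty$.
\end{theorem}

\section{Feature models with a rational natural gradient}\label{sec:main}

\subsection{Cascades. The classification}

Call a real random variable \emph{lattice} if it lies almost surely in an arithmetic progression. We make two assumptions.
\begin{description}
\item[A.1] $L(\theta)<\infty$ for every $\theta\in\R^n$.
\item[A.2] After an invertible affine map, one of the following holds.
\begin{enumerate}
\item[(a)] $X\in\Z^n$.
\item[(b)] $X=(X_d,X_c)\in\N^r\times\R^{n-r}$ with $0\le r<n$, and no linear combination of the coordinates that involves $X_c$ is lattice.
\end{enumerate}
\end{description}
The condition in (b) holds, for instance, if $X_c$ has a density given some value of $X_d$.

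Let $\Lambda=\{v\in\R^n: |\E\, e^{2\pi i v\cdot X}|=1\}$ be the set of $v$ such that $v\cdot X$ lies in a translate of $\Z$. It is a closed subgroup, and it contains no line because $X$ is minimal. So it is discrete. Using a basis of $\Lambda$ to define $X_d$, we see that every bounded $X$ satisfies \textbf{A.2}.

\begin{definition}[Cascade]
A minimal random vector $X=(X_1,\dots,X_r,X_c)$ is a \emph{cascade} if it is generated as follows.
\begin{enumerate}
\item For each $j\le r$ there is an affine function $b_j$ of $X_1,\dots,X_{j-1}$, almost surely non-negative. Given these variables, either $X_j\sim\mathrm{Binomial}(b_j,\pi_j)$, in which case $b_j$ is integer valued and $0<\pi_j<1$, or $X_j\sim\mathrm{Poisson}(\pi_jb_j)$ with $\pi_j>0$.
\item There is an affine matrix function $\Sigma$ of $X_d=(X_1,\dots,X_r)$, almost surely positive semi-definite. Given $X_d$, we have $X_c\sim N(\Sigma(X_d)\tau,\Sigma(X_d))$ for some $\tau\in\R^{n-r}$.
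\end{enumerate}
We call these draws \emph{layers}. Either part may be absent.
\end{definition}

\begin{theorem}\label{thm:main}
Let $X$ be minimal and satisfy \textbf{A.1} and \textbf{A.2}. Its exponential family has a rational natural gradient if and only if an invertible affine image of $X$ is a cascade.
\end{theorem}

\begin{corollary}
Let $X$ be minimal, satisfy \textbf{A.1}, and have a rational natural gradient.
\begin{enumerate}
\item If no non-zero linear combination of its coordinates is lattice, then $X$ is Gaussian.
\item If $X$ is bounded, then it takes finitely many values.
\item If $X$ is integer valued, then it is an affine image of a cascade of binomial and Poisson layers.
\end{enumerate}
\end{corollary}

For example, take a feature with a density on a bounded interval or on the circle. No choice of base measure, and no finite list of additional bounded statistics, gives it a rational natural gradient.

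The rest of this section reduces Theorem~\ref{thm:main} to five propositions. In Propositions~\ref{prop:model}, \ref{prop:univalent}, \ref{prop:gauss} and~\ref{prop:leaf} we assume \textbf{A.1}, \textbf{A.2} and that $V$ is rational. In case (a) we put $r=n$.

\subsection{An algebraic model}

Write $\theta=(\theta_1,\dots,\theta_r,\tau)$ and $z_j=e^{\theta_j}$. The symbol $[u^x]$ extracts a Laurent coefficient.

\begin{proposition}\label{prop:model}
After an affine map, $X_d\in\Z^r$ and there are polynomials $f,g_0,\dots,g_r\in\R[u_1^{\pm1},\dots,u_r^{\pm1},\tau]$ with the following properties. The $g_j$ have no constant term. Put $G_a=g_0+\sum_ja_jg_j$.
\begin{enumerate}
\item[(i)] For $j\ge1$, $g_j$ involves only $u_{j+1},\dots,u_r,\tau$. Under the change of variables $z_j=u_je^{-g_j}$ we have $L=fe^{g_0}$.
\item[(ii)] The mean $\mu$ is a birational function of $(u,\tau)$.
\item[(iii)] For every $x\in\Z^r$,
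\begin{equation}\label{eq:coeff}
L_x(\tau):=\E\big[e^{\tau\cdot X_c}\mathbf 1_{X_d=x}\big]=[u^x]\,fe^{G_x}.
\end{equation}
\item[(iv)] In case (b), the set $S$ of non-zero $u$-exponents occurring in $g_0,\dots,g_r$ generates a cone without lines.
\end{enumerate}
\end{proposition}

The proof is in Appendix~\ref{app:model}. In the new variables, with $\mu=(a,\chi)$,
\begin{equation}\label{eq:loglik}
\log L-\mu\cdot\theta=\log f+G_a-a\cdot\log u-\chi\cdot\tau .
\end{equation}
The vector $a$ occurs twice on the right. The next step is to separate the two occurrences.

From now on $\nabla=(u\,\partial_u,\partial_\tau)$ when it acts on functions of $(u,\tau)$. A point is \emph{regular} for a holomorphic map if the differential is invertible there. A map is \emph{univalent} if it is injective on its regular points. A function $\Phi$, possibly with logarithmic terms, is \emph{univalent} if $\nabla\Phi$ is.

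\begin{proposition}\label{prop:univalent}
Let $p_1,\dots,p_K$ be the distinct irreducible factors of $f$ in $\C[u^{\pm1},\tau]$, and put $\Phi_{\nu,a}=\sum_k\nu_k\log p_k+G_a$. The map $(u,\tau,\nu,a)\mapsto(\nabla\Phi_{\nu,a},\nu,a)$ is birational. Hence $\Phi_{\nu,a}$ is univalent for all complex $\nu$ and $a$.
\end{proposition}

The proof is in Appendix~\ref{app:univalent}. The freedom to take $\nu$ negative, which has no probabilistic meaning, is used in the next result.

\subsection{The continuous coordinates}

\begin{proposition}\label{prop:gauss}
In case (b), after subtracting an affine function of $X_d$ from $X_c$, the law of $X_c$ given $X_d$ is $N(0,\Sigma(X_d))$ with $\Sigma$ affine.
\end{proposition}

The proof is in Appendix~\ref{app:gauss}. It has to use positivity of the base measure. Indeed, the function $\exp((\tau+z)^2/2)$ is entire and has a birational mean map, but it is not of this form.

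\subsection{The discrete coordinates}

The \emph{support} of a Laurent polynomial $p$ is its set of exponents. Let $D(p)$ be the lattice of integer points in the span of the differences of these exponents. Call $p$ \emph{positive} if it divides a non-zero Laurent polynomial with non-negative coefficients.

\begin{proposition}\label{prop:laurent}
Let $F$ be a real Laurent polynomial in $d\ge1$ variables, with $D(F)=\Z^d$ and $\log F$ univalent. Suppose that its distinct irreducible factors $p_1,\dots,p_K$ are positive. Then there are $v\in D(p_1)$, a number $\varrho\ne0$, and integer linear forms $\ell_1,\ell_2$ on $\Z^{d+K}$ with $\ell_1(v,0)=1=-\ell_2(v,0)$, such that the following holds for every $m\in\N^K$. Along each line $x+\Z v$, the coefficients of $\prod_kp_k^{m_k}$ vanish unless $\ell_1,\ell_2\ge0$, and there they are proportional to
\[
\binom{\ell_1+\ell_2}{\ell_1}\varrho^{\ell_1},\qquad \ell_i=\ell_i(x,m).
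\]
\end{proposition}

The proof is in Appendix~\ref{app:laurent}. We can prescribe the factor that contains the direction $v$, and this lets us choose a direction on which no Poisson exposure depends. Appendix~\ref{app:leaf} does so and obtains the next statement.

\begin{proposition}\label{prop:leaf}
In case (a), with $n\ge1$, there is an invertible affine map after which $X\in\Z^n$ and $X_n$ is a binomial or Poisson layer over $X_1,\dots,X_{n-1}$.
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Cascades have rational variance functions by Proposition~\ref{prop:variance} below, and affine maps preserve this property.

Conversely, suppose that $X=(X',X'')$ and that $X''$ is a layer over $X'$. The conditional cumulant function of $X''$ is affine in $X'$, so
\begin{equation}\label{eq:cut}
L(\theta',\theta'')=e^{A_0(\theta'')}L'(\theta'+A(\theta'')),
\end{equation}
where $L'$ is the Laplace transform of $X'$. Hence under every member of the family, the law of $X'$ belongs to the family of $L'$. The variance function of that family is therefore a block of $V$, and it is rational. Proposition~\ref{prop:gauss} thus reduces case (b) to case (a). In case (a), apply Proposition~\ref{prop:leaf} and use induction on $n$.
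\end{proof}

\section{Cascade DSNGD and computational complexity}\label{sec:complexity}

\subsection{Example}

Let $X_1\sim\mathrm{Poisson}(\pi_1)$, $X_2\sim\mathrm{Poisson}(\pi_2X_1)$ and $X_3\sim N(\tau(1+X_2),1+X_2)$. With reference values $\pi_1=\pi_2=1$ and $\tau=0$, Proposition~\ref{prop:model} reads
\[
u_2=z_2e^{\tau^2/2},\qquad u_1=z_1e^{u_2},\qquad L=\exp(u_1/e-1+\tau^2/2).
\]
So $L$ is a triple exponential in $\theta$. Nevertheless $\pi_2=\mu_2/\mu_1$ and $\tau=\mu_3/(1+\mu_2)$, and
\[
V(\mu)^{-1}(x-\mu)=(r_1-\pi_2r_2,\ r_2-\tau r_3,\ r_3),
\]
where
\[
r_1=\frac{x_1-\mu_1}{\mu_1},\qquad r_2=\frac{x_2-\pi_2x_1}{\mu_2},\qquad r_3=\frac{x_3-\tau(1+x_2)}{1+\mu_2}.
\]

\subsection{The general formula}

\begin{proposition}\label{prop:variance}
The exponential family of a cascade consists of cascades with the same $b_j$ and $\Sigma$. The member with mean $\mu=(\mu_d,\mu_c)$ has $\pi_j=\mu_j/b_j(\mu)$ and $\tau=\Sigma(\mu_d)^{-1}\mu_c$, and
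\begin{equation}\label{eq:ldl}
V(\mu)^{-1}=(I-A)^\intercal B^{-1}(I-A).
\end{equation}
Here $A$ is the linear part of $x\mapsto(\pi_1b_1(x),\dots,\pi_rb_r(x),\Sigma(x_d)\tau)$. The matrix $B$ is block diagonal, with blocks $\mu_j(1-\pi_j)$ for binomial layers, $\mu_j$ for Poisson layers, and $\Sigma(\mu_d)$.
\end{proposition}

\begin{proof}
An exponential tilt changes only the parameter of the last layer, and by \eqref{eq:cut} it tilts the law of the earlier ones. Induction gives the first claim. By minimality, $b_j(\mu)>0$ and $\Sigma(\mu_d)\succ0$. Taking expectations gives $\pi_j$ and $\tau$. The vector $(I-A)(X-\mu)$ lists the differences between the layers and their conditional means. These differences are uncorrelated and have covariance $B$.
\end{proof}

Let the \emph{size} $N$ of a cascade be $n$ plus the number of non-zero coefficients in $b_1,\dots,b_r$ and $\Sigma$.

\begin{theorem}
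Let the features be given in cascade coordinates, and suppose that the dual sequence is updated in $O(sn)$ operations, as a running average is. Then a DSNGD iteration takes $O(sN)$ operations and $2s$ linear solves with matrices $\Sigma(\mu_d)$. If $\Sigma$ is absent or diagonal and $N=O(n)$, the cost is linear in the number of parameters.
\end{theorem}

\begin{proof}
For each class, one solve and $O(N)$ operations give $\pi$, $\tau$, $A$ and $B$. The matrix $A$ has at most $N$ non-zero entries. A second solve and $O(N)$ operations give $\sigma_i$ by \eqref{eq:ldl}. The remaining work in \eqref{eq:score} and \eqref{eq:update} is $O(sn)$.
\end{proof}

\section{Cascade DSNGD convergence}\label{sec:convergence}

Convergence is proved in \cite{dsngd} for a categorical feature. The general case follows from the standard variable metric argument \cite{sunehag,csngd}, once the update is written in a suitable form. Let $l(\eta,x,y)=-\log P_\eta(y\mid x)$, and let $\mathbb L(\eta)$ be its expectation under the law of the data. That law need not belong to the model.

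\begin{theorem}
Let the observations be independent and identically distributed with $\E\|x\|^2<\infty$, and let $\mathbb L$ have a minimizer $\overline\eta$. Let $\zeta_t^*$ be expectation parameters that depend only on earlier observations and converge almost surely inside the parameter domain. Let $\gamma_t>0$ be deterministic with $\sum\gamma_t=\infty$ and $\sum\gamma_t^2<\infty$. Then almost surely $\mathbb L(\eta_t)\to\mathbb L(\overline\eta)$, and $P_{\eta_t}(\cdot\mid x)\to P_{\overline\eta}(\cdot\mid x)$ for almost every $x$.
\end{theorem}

\begin{proof}
Let $\phi(x,i)$ be the sufficient statistic of the joint model, and let $M_t$ be its inverse Fisher matrix at $\zeta_t^*$. The gradient of $\log P_{\zeta^*}(x,i)$ at $\zeta^*_t$ is $M_t(\phi(x,i)-\zeta_t^*)$. The DSNGD direction combines these vectors with the weights $P_{\eta_t}(i\mid x)-\mathbf 1_{i=y}$, which sum to zero. So it equals $M_t\nabla l(\eta_t,x,y)$.

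The Hessian of $\mathbb L$ and $\E\|\nabla l\|^2$ are bounded uniformly in $\eta$. Therefore
\[
\E_t\mathbb L(\eta_{t+1})\le\mathbb L(\eta_t)-\gamma_t\nabla\mathbb L(\eta_t)^\intercal M_t\nabla\mathbb L(\eta_t)+C\gamma_t^2\|M_t\|^2 .
\]
The matrices $M_t$ converge to a positive definite limit. By Theorem~\ref{thm:rs}, $\mathbb L(\eta_t)$ converges and $\liminf\|\nabla\mathbb L(\eta_t)\|=0$.

Let $W$ be the space of $w$ such that $w\cdot\phi(x,i)$ is almost surely independent of $i$. Modulo $W$, the function $\mathbb L$ is strictly convex and has a minimizer, so its sublevel sets are compact. Hence a subsequence of $\eta_t$ tends to $\overline\eta$ modulo $W$. Then $\mathbb L(\eta_t)\to\mathbb L(\overline\eta)$, and the whole sequence converges modulo $W$.
\end{proof}

\section{Conclusion and future work}

Under \textbf{A.1} and \textbf{A.2}, the feature models for which DSNGD has a rational update are exactly the cascades. The update always has the triangular form \eqref{eq:ldl}. In mixed models the counts may govern the continuous measurements, but no count can depend on a continuous measurement in the generating order.

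Three cases remain outside the theorem. The first consists of families with a constrained natural parameter, such as the gamma and negative binomial families. The second consists of mixed families whose lattice part has a convex support containing a line. We expect no new examples there, but our proof of Proposition~\ref{prop:gauss} needs part (iv) of Proposition~\ref{prop:model}. The third consists of closed forms that use radicals or special functions.

\appendix

\section{Proof of Proposition \ref{prop:model}}\label{app:model}

The group $\Lambda$ is a lattice in $\R^r\times\{0\}$. Change coordinates so that $\Lambda=\Z^r$ and $X_d\in\Z^r$. In case (b) there remain $r$ independent integer vectors $\omega$ with $\omega\cdot X_d$ bounded below. By \textbf{A.1}, $L$ is entire.

\paragraph{Step 1: monodromy.}
The forms $d\theta=V^{-1}d\mu$ and $d\log L=\mu\cdot d\theta$ are closed and rational in $\mu$. Let $h$ range over the irreducible factors of their denominators. Let $M\subset\C^n$ be the set where no $h$ vanishes.

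Subtracting suitable multiples of the forms $d\log h$ from a closed rational form removes all its periods on $M$. What is left has a rational primitive. Thus, locally,
\[
\theta=R+\sum_hv_h\log h,\qquad \log L=R_0+\sum_hc_h\log h,
\]
with $v_h\in\C^n$, $c_h\in\C$ and $R,R_0$ rational in $\mu$. The rational parts are unique up to constants, so they are real up to constants.

Continue these expressions analytically in $M$. Since $L$ is entire, the identities $L(\theta)=\exp(R_0+\sum c_h\log h)$ and $\nabla L(\theta)=\mu L(\theta)$ persist on every branch. A small loop around $h=0$ gives $L(\theta+2\pi iv_h)=e^{2\pi ic_h}L(\theta)$ for all $\theta$. By uniqueness of Laplace transforms, $v_h\cdot X\in c_h+\Z$ almost surely. Minimality makes $v_h$ real. So $v_h\in\Z^r\times\{0\}$ and $c_h\in\Z$.

Regard $\cK=\C(\mu)$ as a field of meromorphic functions of $\theta\in\C^n$. Its elements have periods $2\pi i\Z^r$. It is closed under differentiation, because $\partial\mu/\partial\theta=V(\mu)$. We have shown that $\tau\in\cK^{n-r}$ and that there are real $g_0,\dots,g_r\in\cK$ with
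\[
u_j:=z_je^{g_j}\in\cK,\qquad f:=Le^{-g_0}\in\cK .
\]
Both $g_j$ and $e^{g_j}$ are meromorphic, so each $g_j$ is entire. Hence it has a Laurent expansion in $z$. Write $g=(g_1,\dots,g_r)$.

\paragraph{Step 2: triangularity.}
Let $D\ne0$ be a subspace of $\Q^r$ such that, for all $x\in D$, the $z$-exponents of $x\cdot g$ lie in $D$. We claim that these exponents span a proper subspace of $D$.

Let $\cK_D\subset\cK$ consist of the functions invariant under translations by $D^\perp\times\{0\}$. This field is finitely generated. Algebraic and functional independence agree in $\cK$, so its transcendence degree is at most $e:=\dim D+n-r$. It contains $\tau$. For $x\in D\cap\Z^r$ it also contains $u^x$, $x\cdot g$ and their derivatives. Let $\T(R)$ be the sum of the characteristics of a finite set of generators.

Let $\cK'\subset\cK_D$ be generated by $\tau$ and the derivatives of positive order of the functions $x\cdot g$, $x\in D$. The function $e^{x\cdot g}=u^x/z^x$ has characteristic $O(\T(R)+R)$. By Theorem~\ref{thm:nev}, each element of $\cK'$ has characteristic $O(\log^+\T(R)+\log R)$ outside a set of finite measure.

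Suppose that $\cK'$ has transcendence degree $e$. Then $\cK_D$ is algebraic over it, so $\T(R)=O(\log^+\T(R)+\log R)$. Thus $\T(R)=O(\log R)$ along a sequence, and $u^x$ is rational in $\theta$. It is entire and has no zeros, so it is constant. Then $x\cdot(\theta_1,\dots,\theta_r)+x\cdot g$ is constant, which contradicts periodicity of $g$ when $x\ne0$.

Hence the differentials at $0$ of the generators of $\cK'$ span fewer than $e$ dimensions. They all vanish on some vector $(w,0)$ with $w\in\C^r$ not orthogonal to $D$. So every Taylor coefficient of $\partial_w\partial_{\theta_i}(x\cdot g)$ is zero. It follows that every exponent of $x\cdot g$ is orthogonal to $w$, which proves the claim.

Start from $D=\Q^r$ and iterate. This gives a strictly decreasing chain of subspaces ending in $0$. In a basis of $\Z^r$ adapted to the chain, $g_j$ depends only on $z_{j+1},\dots,z_r,\tau$.

\paragraph{Step 3: algebraicity.}
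By triangularity, $(z,\tau)\mapsto(u,\tau)$ is a biholomorphism of $(\C^*)^r\times\C^{n-r}$. The map $\mu\mapsto(u,\tau)$ is rational. It is injective on $M$, because $\mu=\nabla L/L$ is recovered from its value. So it is birational, which is (ii).

Now $f$ and the $g_j$ are rational in $(u,\tau)$ and holomorphic everywhere. So they are Laurent polynomials in $u$ and polynomials in $\tau$. They are real. Adding constants to the $g_j$ only rescales $u$ and $f$, so we may remove their constant terms. This proves (i).

\paragraph{Step 4: coefficients.}
We have $L_x=[z^x]L$ and $z^{-x}L=u^{-x}fe^{G_x}$. In the Cauchy integral for this coefficient, replace $z_1$ by $u_1$ and integrate, then replace $z_2$ by $u_2$ and integrate, and so on. Each substitution multiplies the variable by a factor that does not depend on it. This gives \eqref{eq:coeff}, a triangular case of Lagrange inversion.

\paragraph{Step 5: exponents.}
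Let $\omega\in\Z^r$ with $\omega\cdot X_d$ bounded below. Along a generic curve $t\mapsto(t^\omega z,\tau)$, the function $L$ and its derivatives are meromorphic at $t=0$. Hence so are $g_j$, $e^{g_j}=u_j/z_j$, $g_0$ and $e^{g_0}=L/f$. Therefore $g_0,\dots,g_r$ are holomorphic at $t=0$, and their $z$-exponents satisfy $\omega\cdot x\ge0$.

Now consider a curve $t\mapsto(t^\omega u,\tau)$, on which $z_k=t^{\omega_k}u_ke^{-g_k}$. Downward induction on $j$ shows that $g_r,\dots,g_0$ stay bounded as $t\to0$. So their $u$-exponents also satisfy $\omega\cdot x\ge0$. Applying this to $r$ independent vectors $\omega$ gives (iv). \qed

\section{Proof of Proposition \ref{prop:univalent}}\label{app:univalent}

We begin with four lemmas, which are also used later.

\begin{lemma}\label{lem:limit}
A birational map is univalent. A locally uniform limit of univalent maps is univalent. If $(y,t)\mapsto(\Gamma_t(y),t)$ is univalent, then so is every $\Gamma_t$.
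\end{lemma}

\begin{proof}
Two regular preimages of a point persist under small changes of the point and of the map. This gives the first two claims. The third holds because $(y,t)$ is regular when $y$ is regular for $\Gamma_t$.
\end{proof}

\begin{lemma}\label{lem:fibre}
Let $\Psi$ be holomorphic on an open subset of a vector space, with Hessian of constant rank near $\xi$. If $\delta$ is in the kernel of the Hessian at $\xi$, then $d\Psi$ is constant along $\xi+t\delta$ for small $t$.
\end{lemma}

\begin{proof}
Locally the image of $d\Psi$ is a manifold $Y$. By symmetry of the Hessian, the tangent space of the fibre over $y$ is everywhere the annihilator of $T_yY$. So the fibre is open in an affine subspace.
\end{proof}

\begin{lemma}\label{lem:dominant}
Let $f\ne0$ and $G$ be Laurent polynomials in $d$ variables. If $D(f)$ and $\supp G$ together span $\R^d$, then $\nabla(\log f+G)$ is dominant.
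\end{lemma}

\begin{proof}
Suppose not, and take a generic $u$. No non-empty sum of terms of $f$, or of $G$, vanishes at $u$. By Lemma~\ref{lem:fibre} there is $\delta\ne0$ such that $fe^G=Ce^{\lambda t}$ along $ue^{t\delta}$. On this curve $f$ is an exponential sum without zeros, hence a single exponential. Then the exponential sum $G$ is affine in $t$, hence constant. So $\delta\cdot x$ is constant on $\supp f$ and zero on $\supp G$, a contradiction.
\end{proof}

\begin{lemma}\label{lem:escape}
Let $p_1,\dots,p_K,G\in\C[u^{\pm1},\tau]$, and let $\chi$ be a vector of indeterminates. Let $\nu(\epsilon)$ and $\mu(\epsilon)$ be affine in $\epsilon$. Suppose that $\nu(0)=m\in\N^K$ and that $1,\mu_1(0),\dots,\mu_r(0)$ are linearly independent over $\Q$. Let $(u,\tau)$ be a critical point of
\[
\sum_k\nu_k(\epsilon)\log p_k+G-\mu(\epsilon)\cdot\log u-\chi\cdot\tau
\]
in the field of Puiseux series in $\epsilon$ over $\overline{\C(\chi)}$. Then it has a finite limit at $\epsilon=0$. At the limit, all $u_j$ and all $p_k$ with $m_k>0$ are non-zero.
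\end{lemma}

\begin{proof}
Evaluate $A=G-\chi\cdot\tau$ at the critical point. Then
\[
\partial_\epsilon A=\mu\cdot\partial_\epsilon\log u-\nu\cdot\partial_\epsilon\log p,\qquad
\partial_\chi A=-\tau+\mu\cdot\partial_\chi\log u-\nu\cdot\partial_\chi\log p .
\]
The first right-hand side has order at least $-1$, so $A$ has no negative powers of $\epsilon$. Logarithmic derivatives in $\chi$ have no negative powers either. The second equation then shows that $\tau$ has none.

The coefficient of $\epsilon^{-1}$ in the first equation gives $\mu(0)\cdot\operatorname{ord}u=\sum_km_k\operatorname{ord}p_k$. Orders are rational, so $\operatorname{ord}u=0$ and the sum is zero. Now every $\operatorname{ord}p_k$ is non-negative, and the claim follows.
\end{proof}

We use the lemma through the following \emph{specialization argument}. To compute the degree of a dominant gradient map with exponents $\nu$, join $(\mu(0),m)$ by a line to a generic $(\mu,\nu)$. The degree equals the number of Puiseux critical points. Suppose that all of them have limits at which no $p_k$ vanishes. Suppose also that at $\epsilon=0$ there is only one critical point and that it is regular. Then the degree is one, by the implicit function theorem.

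\begin{proof}[Proof of the proposition]
Write $f=Cu^{x_0}\prod_kp_k^{m_k}$ with all $m_k>0$. Fix a generic $a$ with $1,a_1,\dots,a_r$ independent over $\Q$, and put $\mu(0)=a-x_0$. At $\epsilon=0$ the function in Lemma~\ref{lem:escape} is \eqref{eq:loglik}, up to a constant. By Proposition~\ref{prop:model}(ii) it has exactly one critical point, which is regular. So the map is dominant, and the specialization argument shows that it has degree one. The last claim is Lemma~\ref{lem:limit}.
\end{proof}

\section{Proof of Proposition \ref{prop:gauss}}\label{app:gauss}

Write $G_a=Q_a(\tau)+G_a^+$, where $G_a^+$ contains the terms with $u$-exponent in $S$. Let $C$ be the sum of the Newton polytope of $f$ in $u$ and of $\cone(S)$. This polyhedron contains no line. It has dimension $r$, since otherwise the map of Proposition~\ref{prop:univalent} would not be dominant. We show that $Q_a$ is quadratic and that $f$ and $G_a^+$ do not depend on $\tau$.

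\paragraph{Step 1: $Q_a$ is quadratic.}
Since $\cone(S)$ contains no line, only finitely many terms of $\exp G_x^+$ contribute to \eqref{eq:coeff}. So $L_x=P_xe^{Q_x}$ with $P_x$ a polynomial. If $x$ is a possible value of $X_d$, then Theorem~\ref{thm:marc}, applied on lines, gives $\deg Q_x\le2$. Such $x$ span $\R^r$ affinely, so the same holds for all $Q_a$.

Subtract from $X_c$ the affine function of $X_d$ given by the linear part of $Q_x$. This deletes the linear parts and only translates the gradients in Proposition~\ref{prop:univalent}. So we may assume that each $Q_a$ is a quadratic form.

Since $L_x$ is bounded on $i\R^{n-r}$, the form $Q_x$ is positive semi-definite for possible values $x$. Suppose that $w$ lies in the kernel of all these forms. Then $L_x(tw)$ is a polynomial bounded on $i\R$, hence constant. So $w\cdot X_c=0$, and $w=0$ by minimality. Thus $Q_a$ is positive definite for every $a$ in the interior $\Omega$ of the convex support of $X_d$.

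\paragraph{Step 2: faces.}
For a face $Y$ of $C$, let $f_Y$ be the part of $f$ with exponents in $Y$. Let $G_a^Y$ be the part of $G_a^+$ with exponents in the recession cone of $Y$. We claim that
\begin{equation}\label{eq:facepot}
\nu\log f_Y+G_a^Y+Q_a
\end{equation}
is univalent for all $\nu\in\C$ and $a\in\C^r$. Here we divide $f_Y$ by a monomial, and we regard \eqref{eq:facepot} as a function of $\tau$ and $\dim Y$ torus variables.

For $Y=C$ this follows from Proposition~\ref{prop:univalent}. It is enough to pass from a face to one of its facets, and by Lemma~\ref{lem:limit} we may take $\nu$ and $a$ generic. In suitable monomial coordinates, the function of the face is $\Phi_0+t^kH+O(t^{k+1})$. Here $\Phi_0$ is the function of the facet, $k\ge1$, and $H\not\equiv0$ does not involve $t$. Such a term exists by Lemma~\ref{lem:dominant}.

Replace $t$ by $\epsilon t$, divide the $t$-component of the gradient by $\epsilon^k$, and let $\epsilon\to0$. The limit $(kt^kH,\nabla\Phi_0)$ is univalent. Suppose that $\nabla\Phi_0$ had two regular points with the same image. We could move them slightly so that $H\ne0$ at both, and then choose $t$ at each to make $kt^kH=1$. This contradiction proves the claim.

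\paragraph{Step 3: vertices.}
We use the following fact.

\emph{Let $Q$ be a positive definite form and $P\neq0$ a real polynomial. If $\nu\log P+Q$ is univalent for all $\nu<0$, then $P$ is constant.}

For real $\chi$ and $\nu<0$, the function $\nu\log|P|+Q-\chi\cdot\tau$ attains a minimum on every component of the real set $\{P\ne0\}$. For generic $\chi$ all its critical points are regular. So univalence implies that there is only one component. It also implies that the minimizer is the only critical point, so the Hessian is positive semi-definite at every real regular point. Such points are dense. Letting $\nu\to-\infty$, we find that $\log|P|$ has negative semi-definite Hessian.

Since $\{P\ne0\}$ is connected, the square-free part of $P$ does not change sign. On a generic real line that part has only simple zeros, so it has no real zeros there. Thus $\log|P|$ is concave on the whole line. If $P$ were not constant, $\log|P|$ would tend to $+\infty$ at both ends, which is impossible. This proves the fact.

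Apply it to \eqref{eq:facepot} with $Y$ a vertex and $a\in\Omega$. The coefficient of $f$ at every vertex of $C$ is constant.

\paragraph{Step 4: rays.}
Let $v$ be the primitive generator of an extreme ray of $\cone(S)$. Let $G_a^v(y,\tau)$ be the part of $G_a^+$ on this ray, written as a polynomial in $y=u^v$. Write $Q_{a+tv}=Q_a+t\dot Q$, and let $W$ be the kernel of $\dot Q$.

Let $j$ be the first index with $v_j\ne0$. Then $v\cdot g$ does not involve $u_j$, so it has no term on the ray. Hence
\begin{equation}\label{eq:ray}
G^v_{a+tv}=G^v_a\quad\text{for all }t .
\end{equation}

We first show that $G_a^v$ is invariant under translations of $\tau$ by $W$. Take a possible value $x$ of $X_d$. Some linear functional vanishes on $v$ and is positive on the part of $S$ off the ray. So in \eqref{eq:coeff} for $L_{x+kv}$, the terms off the ray are used a bounded number of times, uniformly in $k\in\Z$. With \eqref{eq:ray} this gives
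\[
L_{x+kv}=e^{Q_x+k\dot Q}\,[y^k]\big(R(k,y,\tau)e^{G_x^v(y,\tau)}\big),
\]
where $R$ is a polynomial in $k$, $y^{\pm1}$ and $\tau$.

Restrict to $\tau=\tau_0+tw$, with $\tau_0$ real and $w\in W$. On this line $\dot Q$ is constant. Multiplication by $k$ acts on a series in $y$ as $y\partial_y$, so
\[
J(y,t):=\sum_ky^ke^{-k\dot Q}L_{x+kv}=P(y,t)\,e^{G_x^v+Q_x}
\]
with $P\neq 0$ a polynomial in $y^{\pm1}$ and $t$. This is the transform of a non-zero positive measure, so $|J(y,t)|\le J(|y|,\operatorname{Re}t)$.

By Theorem~\ref{thm:marc} for each $y>0$, the exponent has the form $\gamma_2(y)t^2+\gamma_1(y)t+\gamma_0(y)$, with polynomials $\gamma_i$. Letting $t\to i\infty$ gives $\operatorname{Re}\gamma_2(y)\ge0$ for generic complex $y$, so $\gamma_2$ is constant. Letting $t\to\pm\infty$ then gives $\operatorname{Re}\gamma_1(y)=\gamma_1(|y|)$. Averaging over circles shows that $\gamma_1$ is constant. Since $G_x^v$ vanishes at $y=0$, it does not depend on $t$. This proves the invariance for possible values $x$, and hence for all $a$.

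The ray is the direction of an unbounded edge of $C$. Take $a\in\Omega$. By Step 2 with $\nu=0$ and by \eqref{eq:ray}, the function $G_a^v+Q_a+t\dot Q$ is univalent for all $t$. Split $\tau=(\tau',\tau_W)$ orthogonally for $Q_a$. Divide the $\tau'$-component of the gradient by $t$ and let $t\to\infty$. The limit
\[
(y\,\partial_yG_a^v,\ \partial_{\tau'}\dot Q,\ \partial_{\tau_W}Q_a)
\]
is univalent, and its last two components form a linear isomorphism in $\tau$. So $y\partial_yG_a^v$ has degree at most one in $y$. That is, $G_a^v=P(\tau)y$ for a real polynomial $P$.

If $P\ne0$, use $\nu=P(\tau)y$ as a coordinate. The gradient of $G_a^v+Q_a$ becomes $(\nu,\nabla(\nu\log P+Q_a))$. By Step 3, $P$ is constant. So no coefficient of $G_a^+$ on an extreme ray depends on $\tau$.

\paragraph{Step 5: the remaining coefficients.}
Fix a generic $a\in\Omega$. Consider the vectors $(x,1)$ for the $u$-exponents $x$ of $f$, and $(x,0)$ for $x\in S$. Give each vector a height, equal to the degree in $\tau$ of the corresponding coefficient of $f$ or $G_a^+$. These vectors generate a cone of dimension $r+1$ without lines. By Steps 3 and 4, all those on its extreme rays have height zero.

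Suppose that some height is positive. Then the least concave positively homogeneous majorant of the heights is not linear. So it has two different linear pieces $(\omega,\omega_0)$ and $(\omega',\omega_0')$. Each agrees with the heights on a spanning set. Such a set contains some $(x,1)$, so $\omega$ determines $\omega_0$. Hence $\omega\ne\omega'$.

Substitute $u=t^{-\omega}y$ and $\tau=tw$, and let $t\to+\infty$. Then $t^{-\omega_0}f$ and $G_a^+$ converge to polynomials $f_\omega(y,w)$ and $G_\omega(y,w)$. Take the gradient of $\log f+G_a$ and divide its $\tau$-component by $t$. It converges, locally uniformly on $f_\omega\ne0$, to
\[
\big(y\,\partial_y(\log f_\omega+G_\omega),\ \nabla Q_a(w)\big).
\]
This map is dominant by Lemma~\ref{lem:dominant}. The same holds for $\omega'$. A generic point therefore has a regular preimage under each of the two limits. For large $t$ these give two regular points of $\nabla(\log f+G_a)$ with the same image. They are distinct because $\omega\ne\omega'$. This contradicts Proposition~\ref{prop:univalent}.

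So $f$ and $G_a^+$ do not depend on $\tau$. By \eqref{eq:coeff}, $L_x(\tau)=L_x(0)e^{Q_x(\tau)}$. This is the claim, with $Q_x(\tau)=\frac12\tau^\intercal\Sigma(x)\tau$. \qed

\section{Proof of Proposition \ref{prop:laurent}}\label{app:laurent}

Let $p_1,\dots,p_K$ be pairwise non-associate irreducible Laurent polynomials in $u\in(\C^*)^d$. Put $Z=(u,1/p_1,\dots,1/p_K)$.

\begin{lemma}\label{lem:horn}
Let $G$ be a Laurent polynomial, and suppose that
\[
(u,\nu)\mapsto\xi=\Big(\nabla\big(\textstyle\sum_k\nu_k\log p_k+G\big),\ \nu\Big)
\]
is birational. Then there are a finite set $\cH$ of pairwise non-proportional non-zero integer linear forms and a point $\kappa\in(\C^*)^{d+K}$ such that
\begin{equation}\label{eq:horn}
Z^\alpha=\kappa^\alpha\prod_{\ell\in\cH}\ell(\xi)^{\ell(\alpha)}\quad(\alpha\in\Z^{d+K}),\qquad
G=\sum_{\ell\in\cH}\ell(\xi)+\mathrm{const}.
\end{equation}
The same holds over a field of parameters $\C(a)$, with $\kappa$ rational in $a$.
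\end{lemma}

\begin{proof}
By the definition of $\xi$ we have $\xi\cdot d\log Z=dG$. The left side has at most simple poles, so $G$ has no poles as a function of $\xi$. Let $Z$ have order vector $v\ne0$ along an irreducible hypersurface. The residue $v\cdot\xi$ must vanish there. So the hypersurface is the hyperplane of the form $\ell(\xi)=v\cdot\xi$. This gives the product formula, and then $dG=\sum_\ell d\ell$.
\end{proof}

In the rest of this appendix $G=0$, so $\sum_\cH\ell=0$. Call $p_1,\dots,p_K$ a \emph{system} if the map in Lemma~\ref{lem:horn} is birational. The factors of $F$ form a system, by Lemma~\ref{lem:dominant} and the specialization argument.

The forms in $\cH$ span the dual space, because $Z^\alpha$ is constant only for $\alpha=0$. Put $\cA_k=\supp p_k\times\{e_k\}$, and let $\sigma$ be the cone generated by all the $\cA_k$. If $w_\alpha$ denotes the coefficients of $p_k$, then
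\begin{equation}\label{eq:one}
\sum_{\alpha\in\cA_k}w_\alpha Z^\alpha=1 .
\end{equation}

We will twice use the following consequence of Lemma~\ref{lem:fibre}. Let $\Psi=\sum\ell\log\ell$ on a linear space $H$, where the forms are non-zero on $H$. Let $\xi\in H$ be generic, and let $\delta$ be in the kernel of the Hessian at $\xi$. Then $\sum\ell\,\log(1+t\ell(\delta)/\ell(\xi))$ is the zero form on $H$ for small $t$. Hence
\begin{equation}\label{eq:groups}
\sum_{\ell:\ \ell(\delta)/\ell(\xi)=\gamma}\ell=0\quad\text{on }H,\qquad\text{for every }\gamma\ne0 .
\end{equation}

A \emph{face factor} is an irreducible factor $q$ of the part of some $p_k$ supported on a face of its Newton polytope. The whole polytope counts as a face. Let $\cH(q)$ be the set of forms in $\cH$ that do not vanish on $D(q)\times\{0\}$, and put $\varphi_q=\sum_{\ell\in\cH(q)}\ell$.

\begin{lemma}\label{lem:face}
Let $q$ be a face factor and $D=D(q)$.
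\begin{enumerate}
\item[(i)] The form $\varphi_q$ vanishes on $D$ and is positive somewhere on $\bigcup_k\cA_k$. If $q=p_k$, then $\varphi_q=1$ on $\cA_k$.
\item[(ii)] If $\varphi_q(x,e_k)>0$, then $q$ divides the part of $p_k$ supported on $x+D$.
\item[(iii)] Up to associates, $q$ is the only face factor with lattice $D$.
\end{enumerate}
\end{lemma}

\begin{proof}
Split $\Z^d=D\oplus D'$ and $u=(y,y')$, and normalize $q$ to be a polynomial in $y^{\pm1}$. Write
\[
p_k=\sum_{x'}y'^{x'}q(y)^{o(x',k)}r_{x',k}(y),\qquad q\nmid r_{x',k}.
\]
The face that gives $q$ is parallel to $D$, so $o>0$ at every $x'$ in the projection of that face. In particular $o>0$ at some vertex $x'$ of a projected polytope. The corresponding vector $(x',e_k)$ is alone on an extreme ray of the cone generated by all such vectors.

Take a linear piece $\varphi$ of the greatest convex positively homogeneous minorant of $o$ whose domain contains this ray. Then $\varphi\le o$, with equality on a spanning set $J$ that includes this vector. Extend $\varphi$ by zero on $D$. It has all the properties in (i) and (ii), so it remains to show that $\varphi=\varphi_q$.

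Let $y_0$ be a generic zero of $q$. Take a curve $y(\epsilon)\to y_0$ with $q(y(\epsilon))=\epsilon$, and put $y'(\epsilon)=\epsilon^{-\varphi|_{D'}}y_0'$. Then
\[
p_k=\epsilon^{\varphi(0,e_k)}\big(\tilde p_k(y_0')+o(1)\big),\qquad
\tilde p_k=\sum_{(x',e_k)\in J}r_{x',k}(y_0)\,y'^{x'} .
\]
Choose $y_0'$ and $\nu$ generic. The $(D',\nu)$-component of $\xi$ tends to $\xi'=(\sum_k\nu_k\nabla\log\tilde p_k(y_0'),\nu)$, which is generic by Lemma~\ref{lem:dominant}. Since $o=\varphi$ on $J$, the $D$-component is
\[
\epsilon^{-1}\big(\varphi(\xi')\nabla q(y_0)+o(1)\big).
\]

For $\ell\in\cH(q)$ we have $\ell(\nabla q(y_0))\ne0$. Otherwise $q$ would divide $\ell(\nabla q)$, whose support lies in $\supp q$. The quotient would be constant, and so $\ell$ would be constant on $\supp q$. Thus $\ell(\xi)$ has order $\epsilon^{-1}$ for $\ell\in\cH(q)$, and the other forms have non-zero limits. By \eqref{eq:horn}, $Z^\alpha$ has order $\epsilon^{-\varphi_q(\alpha)}$. By construction it has order $\epsilon^{-\varphi(\alpha)}$. Hence $\varphi=\varphi_q$.

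For $x\in D$, the limit of \eqref{eq:horn} is $y_0^x=\kappa^x\prod_{\ell\in\cH(q)}\ell(\nabla q(y_0))^{\ell(x)}$. So the hypersurface $q=0$ lies in the closure of the image of the map $\delta\mapsto(\kappa^x\prod_{\cH(q)}\ell(\delta)^{\ell(x)})_{x\in D}$ on $D\otimes\C$. This map depends only on $D$ and is homogeneous of degree zero. The closure of its image is therefore irreducible and not the whole torus, so it equals the hypersurface. This proves (iii).
\end{proof}

By (iii), each factor of the real polynomial $F$ is associate to its conjugate. So we may take the factors real. From now on all systems are real and positive. Their face factors are real for the same reason. They are positive because taking the part on a face is multiplicative.

\begin{lemma}\label{lem:sign}
Every $\ell\in\cH$ has constant sign on the interior of $\sigma$.
\end{lemma}

\begin{proof}
Let $h_k$ be the support function of the Newton polytope of $p_k$. A non-zero polynomial with non-negative coefficients, evaluated at $e^\theta$, is comparable to the exponential of its support function. Since $p_k$ divides such a polynomial, $\log|p_k(e^\theta)|=h_k(\theta)+O(1)$ on $\R^d$.

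So for $\xi=(\mu,\nu)$ in the interior of $\sigma$, the function $\sum_k\nu_k\log|p_k(e^\theta)|-\mu\cdot\theta$ has a minimizer, which is locally bounded in $\xi$. Off the hyperplanes $\ell=0$, it is given by \eqref{eq:horn}. Hence none of these hyperplanes meets the interior of $\sigma$.
\end{proof}

We call the forms \emph{positive} or \emph{negative} accordingly.

\begin{lemma}\label{lem:negative}
If $-b\in\cH$ is negative, then $\varphi_q$ is a positive multiple of $b$ for some face factor $q$.
\end{lemma}

\begin{proof}
Let $H=\{b=0\}$. Define $\bar Z$ on $H$ by omitting the factor $-b$ from \eqref{eq:horn}, and let $\bar u$ be its $u$-component. Choose $k$ with $\beta=\max_{\cA_k}b>0$. Multiply \eqref{eq:one} by $(-b(\xi))^\beta$ and let $b(\xi)\to0$. We find that the part of $p_k$ on the face $b=\beta$ vanishes on the irreducible set $\bar u(H)$.

Among the face factors that come from this face or its subfaces and vanish on $\bar u(H)$, choose $q$ with $D=D(q)$ of least rank. Then $D\subset H$. Let $Y$ be the closure of the projection of $\bar u(H)$ to the torus with character lattice $D$. For generic $\xi\in H$, its conormal space in logarithmic coordinates is
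\[
\cN=\Big\{\delta\in D\otimes\C:\ \sum_{\ell\ne-b}\frac{\ell(\delta)}{\ell(\xi)}\,\ell=0\text{ on }H\Big\}.
\]

Suppose that some $\ell\in\cH(q)$ vanishes on $\cN$ for generic $\xi$. Then $Y$ is invariant under the one-parameter subgroup $\ell|_D$. So the part of $q$ on its $\ell$-maximal face vanishes on $Y$. One of its irreducible factors contradicts the choice of $q$.

Hence some $\delta\in\cN$ has $\ell(\delta)\ne0$ for all $\ell\in\cH(q)$. This $\delta$ lies in the kernel of the Hessian of $\sum_{\ell\ne-b}\ell\log\ell$ on $H$. Summing \eqref{eq:groups} over $\gamma$ shows that $\varphi_q$ vanishes on $H$. So it is a multiple of $b$, and the multiple is positive by Lemma~\ref{lem:face}(i).
\end{proof}

\begin{lemma}\label{lem:extend}
Let $q$ be a face factor, not associate to any $p_k$, with $\varphi_q\ge0$ on $\sigma$. Then $p_1,\dots,p_K,q$ is a system.
\end{lemma}

\begin{proof}
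Use the specialization argument with $m=(1,\dots,1,0)$ and a generic $\mu(0)$. At $\epsilon=0$ there is one critical point and it is regular, by Lemmas~\ref{lem:limit} and~\ref{lem:dominant}. We only have to exclude a limit at which $q=0$.

Since $\varphi_q$ vanishes on $D(q)$, the critical point equations give
\[
\varphi_q(\mu,\nu_1,\dots,\nu_K)=\sum_{k\le K}\nu_k\sum_{\alpha\in\cA_k}\varphi_q(\alpha)w_\alpha Z^\alpha .
\]
By Lemma~\ref{lem:face}(ii), the right side vanishes where $q=0$. But $\varphi_q(\mu(0),1,\dots,1)\ne0$ for generic $\mu(0)$, because $\varphi_q$ is positive on the interior of $\sigma$.
\end{proof}

\begin{proof}[Proof of the proposition]
Consider any system and a generic $\xi$. The kernel $\cN$ of the Hessian of $\sum_\cH\ell\log\ell$ is the kernel of $dZ$. It has the basis $\delta_k=(\nabla\log p_k,e_k)$, and it contains $\xi$.

Put two forms in the same \emph{class} if their functionals $\gamma_\ell=\ell|_\cN/\ell(\xi)$ agree for generic $\xi$. By \eqref{eq:groups}, each class sums to zero. So each class contains a negative form and spans a space of dimension at least two.

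The $\gamma_\ell$ span $\cN^*$, so there are $K$ classes with independent functionals. Their spans are independent too. Indeed, suppose that $\sum_i\lambda_i=0$ with $\lambda_i$ in the $i$th span. Evaluating on the dual basis of $\cN$ gives $\lambda_i(\xi)=0$ for generic $\xi$. Hence $2K\le d+K$, that is, $K\le d$.

We can therefore apply Lemma~\ref{lem:extend} only finitely often. Apply it as long as possible. In the resulting system, Lemma~\ref{lem:negative} shows that every negative form is proportional to some $\varphi_k:=\varphi_{p_k}$. So there are at most $K$ negative forms. It follows that there are exactly $K$ classes, and that class $k$ has a single negative form, proportional to $\varphi_k$. The dual space is the direct sum of the spans of the classes. Let $\C^{d+K}=\bigoplus_kH_k$ be the dual decomposition.

Choose $k$ with $D(p_k)\subset D(p_1)$ minimal under inclusion. Suppose that $\varphi_j$ is positive somewhere on $\cA_k$ for some $j\ne k$. By Lemma~\ref{lem:face}(ii), $p_j$ divides the part of $p_k$ on its $\varphi_j$-maximal face. Then $D(p_j)\subset D(p_k)$, so the two lattices are equal. This contradicts Lemma~\ref{lem:face}(iii). Hence $\varphi_j$ vanishes on $\cA_k$. So do the positive forms of class $j$, since their sum is a multiple of $\varphi_j$. Thus $\cA_k\subset H_k$.

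The line $H_k\cap\cN$ contains both $\delta_k$ and the $H_k$-component of the generic point $\xi$. Since $\delta_k$ lies in the span of $\cA_k$, this span is all of $H_k$. So $D(p_k)$ spans the hyperplane $\varphi_k=0$ of $H_k$, and $\cH(p_k)$ is the set of positive forms of class $k$.

On $\cA_k$ these forms take non-negative integer values with sum $\varphi_k=1$, and they separate points. Let $(v,0)$ be the difference of two points of $\cA_k$. Then $\ell_1(v,0)=1$ and $\ell_2(v,0)=-1$ for two positive forms $\ell_1,\ell_2$, and all other forms in $\cH$ vanish on $(v,0)$.

By \eqref{eq:horn}, $\ell_1(\xi)/\ell_2(\xi)=\varrho u^v$ with $\varrho=\kappa^{-(v,0)}$. Differentiating \eqref{eq:one} in the direction $(v,0)$ gives, for every $j$,
\[
\sum_{\alpha=(x,e_j)\in\cA_j}w_\alpha u^x\big(\ell_1(\alpha)-\varrho u^v\ell_2(\alpha)\big)=0 .
\]
By the Leibniz rule, the same identity holds for the coefficients $w_x$ of $\prod_jp_j^{m_j}$, with $\alpha=(x,m)$. That is,
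\[
(\ell_1(x,m)+1)\,w_{x+v}=\varrho\,\ell_2(x,m)\,w_x .
\]
Also $\ell_1,\ell_2\ge0$ on the support. This recursion gives the binomial coefficients. Finally, set $m_j=0$ for the factors that we added.
\end{proof}

\section{Proof of Proposition \ref{prop:leaf}}\label{app:leaf}

Here there is no variable $\tau$, and $w(x):=P(X=x)=[u^x]fe^{G_x}$. The coefficient of each monomial in $G_a$ is an affine function of $a$. Group the monomials whose coefficients are proportional, and write
\[
G_a=\sum_{i=1}^I\lambda_i(a)F_i .
\]
The $\lambda_i$ are real, affine and pairwise non-proportional. The $F_i$ are non-zero real Laurent polynomials with disjoint supports and no constant term. Possibly $I=0$.

If $\lambda_i$ involves $a_j$, then $F_i$ involves only $u_{j+1},\dots,u_n$, by Proposition~\ref{prop:model}(i). Order the indices $i$ by the last variable that occurs in $\lambda_i$, with a constant $\lambda_i$ first. Then
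\begin{equation}\label{eq:order}
\text{the linear part of }\lambda_i\text{ vanishes on }\supp F_{i'}\text{ whenever }i'\ge i .
\end{equation}

\paragraph{Step 1: gradings.}
We claim that there are integer linear forms $\omega_1,\dots,\omega_I$, each constant on $\supp f$, with $\omega_i=\mathbf 1_{i=i'}$ on $\supp F_{i'}$.

Apply Lemma~\ref{lem:horn} over $\C(a)$, as Proposition~\ref{prop:univalent} allows. Put $\omega=\sum_\cH\ell$. Replacing $\xi$ by $t\xi$ multiplies $Z^\alpha$ by $t^{\omega(\alpha)}$ and multiplies $G_a-\mathrm{const}$ by $t$. Comparing Laurent coefficients, we see that the constant is zero, that $\omega=1$ on $\supp G_a$, and that $\omega$ is constant on each $\supp p_k$.

Fix a generic $a_0$, and let $c(a)$ be the $u$-component of $\kappa(a)/\kappa(a_0)$. Compare \eqref{eq:horn} at $a$ and at $a_0$ for the same $\xi$. We find that $p_k(c(a)u)$ is proportional to $p_k(u)$ and that $G_a(c(a)u)=G_{a_0}(u)$. So $c(a)^x$ is the same for all $x\in\supp f$, and
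\[
c(a)^x=\lambda_i(a_0)/\lambda_i(a)\qquad\text{for }x\in\supp F_i .
\]
If $\lambda_i$ is not constant, let $\omega_i(x)$ be the order of the pole of $c(a)^x$ along $\lambda_i=0$. If one $\lambda_i$ is constant, let $\omega_i$ be $\omega$ minus the sum of the others. This proves the claim.

Fix $x_0\in\supp f$ and put $k_i=\omega_i(x-x_0)$. Then $w(x)=0$ unless all $k_i\ge0$. In that case
\begin{equation}\label{eq:weights}
w(x)=\prod_i\frac{\lambda_i(x)^{k_i}}{k_i!}\cdot[u^x]\,f\prod_iF_i^{k_i}.
\end{equation}

\paragraph{Step 2: positivity.}
Let $W_k$ be the sum of the terms $w(x)u^x$ with given $k=(k_1,\dots,k_I)$. It is a Laurent polynomial with non-negative coefficients. Let $\hat\lambda_i$ be the operator that multiplies $u^x$ by $\lambda_i(x)$. By \eqref{eq:order} it commutes with multiplication by $F_{i'}$ for $i'\ge i$. So
\[
k_1!\cdots k_I!\;W_k=F_I^{k_I}\hat\lambda_I^{k_I}\cdots F_1^{k_1}\hat\lambda_1^{k_1}f .
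\]
In particular $f=W_0$ is positive. By minimality, for each $i$ there is a $k$ with $k_i\ge1$ and $W_k\ne0$. Then $W_{(k_1,\dots,k_i,0,\dots,0)}$ is non-zero and divisible by $F_i$. So each $F_i$ is positive.

\paragraph{Step 3: removing the exponential.}
Choose $x_i\in\supp F_i$, and put $D=\Z^n\cap\bigcap_i\ker\omega_i$. Then $\Z^n=D\oplus\bigoplus_i\Z x_i$. Let $y$ be coordinates on the torus with character lattice $D$, and let $t_i=u^{x_i}$. We have $f=u^{x_0}H_0(y)$ and $F_i=t_iH_i(y)$.

For generic $a$, use $\nu_i=\lambda_i(a)t_iH_i(y)$ as coordinates in place of the $t_i$. Up to a translation, the gradient of $\log f+G_a$ becomes
\[
\Big(\nabla\log H_0+\sum_{i\ge1}\nu_i\nabla\log H_i,\ \nu\Big).
\]
So $\log F$ is univalent for $F=H_0H_1\cdots H_I$. Also $D(F)=D$, because the map of Proposition~\ref{prop:univalent} is dominant.

\paragraph{Step 4: the last layer.}
Suppose first that $I\ge1$ and that $F_I$ is a monomial. Rescale $\lambda_I$ so that $F_I=u^v$. By \eqref{eq:order}, every $\lambda_i$ is constant along $v$. By \eqref{eq:weights}, along each line $x+\Z v$ the weights are proportional to $\lambda_I(x)^{k_I}/k_I!$ for $k_I\ge0$. They are non-negative, so $\lambda_I\ge0$ on the support of $X$. Thus, given $X$ modulo $v$, the variable $k_I$ is Poisson with mean $\lambda_I(X)$.

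Otherwise let $p_1$ be an irreducible factor of $H_I$, which means $H_0$ if $I=0$. Apply Proposition~\ref{prop:laurent} to $F$, and let $v\in D(p_1)$ be the resulting direction. Every $k_i$ is constant along $v$, and by \eqref{eq:order} so is every $\lambda_i$.

The multiplicities of the factors of $f\prod_iF_i^{k_i}$, and the exponent of its monomial factor, are affine in $k$ and hence in $x$. So by \eqref{eq:weights} there are integer affine functions $A$ and $b$ such that, along each line $x+\Z v$, the weights are proportional to
\[
\binom{b(x)}{A(x)}\varrho^{A(x)}\quad\text{for }0\le A(x)\le b(x),
\]
and vanish elsewhere. Here $A(x+v)=A(x)+1$ and $b(x+v)=b(x)$. By minimality $b\ge1$ somewhere on the support, so $\varrho>0$. Thus, given $X$ modulo $v$, the variable $A(X)$ is binomial with size $b(X)$ and probability $\varrho/(1+\varrho)$.

In both cases, take integer coordinates on $\Z^n/\Z v$ as the first $n-1$ coordinates, and $k_I$ or $A$ as the last. \qed

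\end{document}
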